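# The Value of Hindsight Under Multiple Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tracking a piecewise-constant mean with $S$ change points over $T$ rounds of sub-Gaussian noise. Gafni, Iyengar and Zeevi showed that an online learner pays a logarithmic regret for each change. We determine, with the exact leading constant, how much of this cost can be removed if every estimate may be delayed by $h$ rounds. For $n=T/(S+1)\to\infty$ and $1\le h\le n$, the minimax regret is

$$\sigma^2\Big[(3S+1)\log\frac nh+\Big\lfloor\frac S2\Big\rfloor\Big(\log\frac{h^5}{n^3}\Big)_++o\big((S+1)\log n\big)\Big].$$

Longer delays bring no further first-order gain. Thus a delay $n^{o(1)}$ leaves the leading term unchanged, and with many changes even full hindsight saves only a factor of three. The hardest environments change at $h=n^{3/5}$. Below this delay they consist of isolated changes. Above it they consist of close pairs, which minimum-spacing assumptions exclude. The result also gives the exact minimax constant for offline estimation of piecewise-constant signals.

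## 1 Introduction

### 1.1 Background

Gafni, Iyengar and Zeevi (2026a), henceforth GIZ, study the cumulative squared error of predicting a mean that jumps at most $S$ times in $T$ rounds. They require neither a minimum jump size nor a minimum spacing. When the means have diameter at most $M$, their Anytime Tracking CUSUM (ATC) algorithm has regret $O(\sigma^2(S+1)\log T+M^2(S+1))$. They also show that every policy has regret $\Omega(\sigma^2(S+1)\log n)$, where $n=T/(S+1)$.

Their analysis identifies three sources of error: detecting a change late, estimating the new mean, and averaging over changes that were missed. They call the effect of the third *endogenous confounding*. Bounds that hold up to constants cannot separate these sources, since each is of order $\log n$ per change.

We separate them by giving the learner hindsight: the estimate of the mean at round $t$ may be reported $h$ rounds later. This suits monitoring and reporting systems that tolerate some latency, and it interpolates between the problem of GIZ ($h=0$) and offline estimation ($h\ge T$). A lower bound in this model limits every improvement of ATC, including those that trade timeliness for accuracy.

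### 1.2 Main contributions

**A sharp lower bound at every delay.** Theorem 4.2 combines two mechanisms. An isolated change costs $3\sigma^2\log(n/h)$. A short pulse that returns to a slightly different level uses two changes and costs $\sigma^2(2\log n+\log(n/h))$. For $h=n^\theta$ and large $S$, this gives the following.

| Delay | Cost per change, in units of $\sigma^2\log n$ | Hardest environment |
|---|---|---|
| $0\le\theta\le 3/5$ | $3(1-\theta)$ | isolated changes |
| $3/5\le\theta\le1$ | $(3-\theta)/2$ | pulses followed by a small shift |
| $\theta\ge1$, or offline | $1$ | pulses |

**A matching algorithm.** Theorem 4.1 shows that no other configuration of changes is harder. The algorithm keeps the running mean and the restarts of ATC. It scans over several split points at once, with a threshold that charges for them in pairs. Its guarantee holds for all sub-Gaussian noise and does not depend on $M$.

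**The price of arbitrary spacing.** If changes are at least $h$ rounds apart, the second term of the formula disappears (Proposition 4.3). To first order, dropping this assumption is free up to $h=n^{3/5}$ and costly beyond it.

**The offline constant.** For $S\ge2$, the minimax risk of estimating a signal with at most $S$ jumps from all $T$ observations is $(2+o(1))\sigma^2\lfloor S/2\rfloor\log n$. To our knowledge, only its order was known.

### 1.3 Related literature

**Online tracking and filtering.** The closest work is GIZ. Our lower bound builds on their construction with candidate windows, which also appears in Gafni et al. (2026b). We replace their Kullback–Leibler step by a likelihood-ratio truncation in the style of Lai (1998).

The constant $3$ at zero delay is expected from universal coding. There, a change costs $\log n$ for its location and $\frac12\log n$ for the new parameter (Merhav, 1993; Shamir and Merhav, 1999). Khasminskii and Zeitouni (1996) and Golubev (2000) give sharp filtering errors for known Markov chains with rare jumps. Venkat et al. (2016) study lookahead for known signal laws. These works do not treat minimax estimation with a growing delay.

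**Offline estimation.** The minimax rate is $\log\log T$ for one change and $S\log(eT/S)$ for two or more; see Gao et al. (2020). Model selection (Birgé and Massart, 2001) attains the latter rate. Our pulses are a version of the sparse prior of Donoho et al. (1992). Verzelen et al. (2023) obtain sharp thresholds for detecting changes, which is a different criterion.

We borrow two devices from this literature: approximating intervals on a geometric grid (Arias-Castro et al., 2005), and using rejected intervals only as certificates that they contain a change (Fryzlewicz, 2024).

## 2 Problem formulation

The learner observes $X_t=\mu_t+Z_t$ for $t=1,\dots,T$. The $Z_t$ are independent, with $\mathbb E e^{\lambda Z_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. An integer $\tau$ is a *change* if $\mu_\tau\ne\mu_{\tau+1}$. It lies *inside* the integer interval $(v,u]$ if $v<\tau<u$.

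As in GIZ, $\mathcal E_{S,T}(\sigma^2,M)$ is the class of environments with at most $S+1$ i.i.d. segments and $\max_{s,t}|\mu_s-\mu_t|\le M$. We allow any $M\in[\sigma,\infty]$.

A policy has *delay* $h\in\{0,1,\dots\}$ if $\hat\mu_t$ depends only on $X_1,\dots,X_{\min(t+h-1,T)}$ and on internal randomness. Writing $\Pi_h$ for these policies, define

$$\mathcal R^\star_h=\inf_{\pi\in\Pi_h}\ \sup_{\nu\in\mathcal E_{S,T}(\sigma^2,M)}\ \mathbb E\sum_{t=2}^T(\hat\mu_t-\mu_t)^2 .$$

Throughout,

$$n=\frac T{S+1},\qquad L=\log n,\qquad \ell=\Big(\log\frac n{\max(h,1)}\Big)_+\in[0,L].$$

The cost of $q$ changes will be

$$F(q)=\max_{s+2p\le q}\big[3\ell s+(2L+\ell)p\big]=3\ell q+\Big\lfloor\frac q2\Big\rfloor(2L-5\ell)_+ ,$$

where $s$ and $p$ are nonnegative integers. The first expression shows that $F$ is nondecreasing and superadditive.

## 3 The Delayed Tracking CUSUM (DTC) algorithm

### 3.1 Algorithm structure

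Rescale so that $\sigma=1$. DTC takes $T$, $n$, a delay $h\ge1$, and an accuracy $\varepsilon=1/k$ with integer $k\ge10$. Set

$$H=\min(h,\lfloor n\rfloor),\qquad N=\lceil n/(\varepsilon H)\rceil,\qquad A=(k^2+1)^k .$$

Time is divided into *blocks* of length $H$, of which the last may be shorter.

**Detection phase.** For an interval $I$ and $1\le m<|I|$, let

$$G_m(I)=\max\sum_{i=0}^m|I_i|\,(\bar X_{I_i}-\bar X_I)^2,$$

where the maximum is over partitions of $I$ into $m+1$ nonempty intervals. The statistic $G_1$ is the square of the ATC statistic. The thresholds are

$$\gamma_m=b(m)+\varepsilon mL,\qquad b(m)=2L\lfloor m/2\rfloor+2\ell\,\mathbf 1\{m\text{ odd}\}.$$

We say that $I$ is *rejected* if $G_m(I)>\gamma_m$ for some $m\ge1$.

**Refitting a block.** Starting from a block $B$, recursively bisect each interval that has $G_m>\gamma_m$ for some $m\ge2$. The lengths of the two halves differ by at most one. The intervals that are not split are *leaves*, and their endpoints are *anchors*.

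An interval $(v,u]$ *touches* $t$ if $v\le t\le u$. A step function on $B$ is *admissible* if each of its pieces touches an anchor. The refit is an admissible $f$ minimizing

$$\sum_{t\in B}(X_t-f_t)^2+\varepsilon L\cdot(\text{number of pieces of }f).$$

**Algorithm 1 (DTC).** Set $r=0$. At the end $u$ of each block $B$:

1. For each $j\le A$, test the union of the last $j$ blocks, provided that it lies in $(r,u]$.
2. If one of these intervals is rejected (a *local alarm*), output the refit on $B$ and set $r\leftarrow u$.
3. Otherwise output $\bar X_{(r,u]}$ on $B$. Then set $r\leftarrow u$ if $(r,u]$ is rejected or consists of $N$ blocks.

The delay is at most $H\le h$. The statistics and the refit can be computed in polynomial time by dynamic programming.

### 3.2 Why the thresholds count pairs

A union bound over all $m$ split points would require a threshold of about $2mL$. However, every piece of a partition has exactly one endpoint of even index. Once these endpoints are fixed, the lengths of the pieces matter only up to a factor close to one. So only every second split point needs to be located.

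When $m$ is odd, the right end of the interval must also be located. It lies on the block grid, and so costs $2\ell$ instead of $2L$.

## 4 Regret Analysis

### 4.1 Upper bound

**Theorem 4.1 (Regret upper bound for DTC).** *There is a universal constant $C$ such that, for $n\ge n_0(\varepsilon)$, every $h\ge1$ and every environment in $\mathcal E_{S,T}(\sigma^2,\infty)$, DTC satisfies*

$$\mathbb E\sum_{t=1}^T(\hat\mu_t-\mu_t)^2\le\sigma^2\big[\ell+F(S)+C\varepsilon(S+1)L\big].$$

The proof is in Appendices A.2 and A.3.

**Proof sketch.** An interval that has $m$ changes and is not rejected contributes squared bias at most about $b(m)$. Each restart adds variance about $\ell$, and $b(m)+\ell\le F(m)$ for $m\ge1$.

It remains to show that refitting does not fit the noise. Apart from rare false rejections, the anchors lie in a deterministic set with $O_\varepsilon(L)$ points per change. Searching over such a set costs $o(L)$ per fitted piece.

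### 4.2 Lower bound

**Theorem 4.2 (Regret lower bound).** *For every $\varepsilon>0$ there is $n_0$ such that, for all $S\ge0$, $h\ge0$, $M\ge\sigma$ and $n\ge n_0$,*

$$\mathcal R_h^\star\ge\sigma^2\big[\ell+F(S)-\varepsilon(S+1)L\big].$$

*The bound holds even if the noise is known to be $\mathcal N(0,\sigma^2)$.*

The proof is in Appendix A.4.

**Proof sketch.** Place a deviation in one of $J$ windows at random. If the energy visible to the learner is below $2\log J$, the learner loses almost all the energy in that window.

For a persistent step the windows must be longer than $h$, so $J\approx n/h$. A short pulse gains little visibility from waiting, so $J\approx n$.

In both cases we perturb the following level by slightly less than $h^{-1/2}$. This is too small to reveal the event within $h$ rounds. It is large enough to force the learner to estimate the level again, at a further cost $\ell$.

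### 4.3 Discussion

Together the theorems give, uniformly in $S$, $M$ and $h\ge1$,

$$\mathcal R^\star_h=\sigma^2\Big[(3S+1)\ell+\Big\lfloor\frac S2\Big\rfloor(2L-5\ell)_++o\big((S+1)L\big)\Big].\tag{1}$$

The next result, proved in Appendix A.5, identifies the second term as the cost of closely spaced changes.

**Proposition 4.3 (Separated changes).** *Let $h\ge1$, and restrict the class to environments whose changes are at least $h$ rounds apart. The minimax regret is then $\sigma^2[(3S+1)\ell+o((S+1)L)]$.*

- For $S\ge2$, the remainder in (1) is of lower order at every delay. For $S\le1$ and $h\ge T^{1-o(1)}$, the formula says only that the regret is $o(\sigma^2\log T)$.
- Formula (1) extends to $h=0$ when $M^2=o(\sigma^2L)$. Use the delay-one estimate of $\mu_{t-1}$ as the prediction of $\mu_t$. By Minkowski's inequality, this adds at most $M\sqrt S$ to the square root of the regret.
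- At $h=n^{3/5}$ the cost per change is $\frac65\sigma^2L$. For large $S$, this delay already yields nine tenths of the improvement available from full hindsight.

## 5 Conclusion and Future Work

With many changes, two thirds of the online regret can be removed by waiting, but only with delays polynomial in the average segment length. The remaining third comes from short regimes that no amount of hindsight reveals.

Unlike ATC, our algorithm is tuned to $T/(S+1)$. We have not shown that the whole curve is attainable without this knowledge, and we have not determined the second-order terms.

## References

- Arias-Castro, E., Donoho, D. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inf. Theory* 51.
- Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.
- Donoho, D., Johnstone, I., Hoch, J. and Stern, A. (1992). Maximum entropy and the nearly black object. *J. R. Stat. Soc. B* 54.
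- Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* 119.
- Gafni, T., Iyengar, G. and Zeevi, A. (2026a). The cost of learning under multiple change points. arXiv:2602.11406.
- Gafni, T., Iyengar, G. and Zeevi, A. (2026b). Data reuse in non-stationary learning. arXiv:2610.10340.
- Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Golubev, G. (2000). On filtering for a hidden Markov chain under square performance criterion. *Probl. Inf. Transm.* 36.
- Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- Khasminskii, R. and Zeitouni, O. (1996). Asymptotic filtering for finite state Markov chains. *Stochastic Process. Appl.* 63.
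- Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory* 44.
- Merhav, N. (1993). On the minimum description length principle for sources with piecewise constant parameters. *IEEE Trans. Inf. Theory* 39.
- Shamir, G. and Merhav, N. (1999). Low-complexity sequential lossless coding for piecewise-stationary memoryless sources. *IEEE Trans. Inf. Theory* 45.
- Venkat, K., Weissman, T., Carmon, Y. and Shamai, S. (2016). Information, estimation, and lookahead in the Gaussian channel. *IEEE Trans. Signal Process.* 64.
- Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.

## A Appendix

### A.1 Notations

We take $\sigma=1$ and assume that $n$ is large in terms of $\varepsilon$ alone. Constants $C$ are universal, and constants $C_\varepsilon$ depend only on $\varepsilon$.

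Put $\bar n=2n/\varepsilon$ and $\rho=n^{-\varepsilon/4}$. An *epoch* is an interval between consecutive restarts; the last epoch ends at $T$. Every epoch has length at most $NH\le\bar n$. We also use

$$e^{-\ell}\le 2H/n,\qquad N\le4e^\ell/\varepsilon,\qquad 0\le b(m+1)-b(m)\le2L,\qquad b(0)=0 .$$

Write $Z(I)=\sum_{t\in I}Z_t$, $\|f\|_I^2=\sum_{t\in I}f_t^2$ and $V(I)=\|\mu-\bar\mu_I\|_I^2$. Define

$$\zeta_t=\max\Big\{\frac{Z(I)^2}{|I|}: I\text{ touches }t,\ 1\le|I|\le\bar n\Big\},\qquad \omega(I)=\sum_{\tau\text{ inside }I}\Big(\varepsilon L+\frac{\zeta_\tau}\varepsilon\Big),$$

where the sum is over changes.

Two standard inequalities are needed. First, for $j$ fixed disjoint intervals and $0\le\lambda<\frac12$,

$$\mathbb E\exp\Big(\lambda\sum_i Z(I_i)^2/|I_i|\Big)\le(1-2\lambda)^{-j/2}.\tag{2}$$

This follows from $e^{\lambda\|y\|^2}=\mathbb E_g e^{\sqrt{2\lambda}\langle g,y\rangle}$ for a standard Gaussian vector $g$ (Hsu et al., 2012).

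Second, Doob's inequality gives $\mathbb P(\max_{i\le j}|Z((t,t+i])|>x)\le2e^{-x^2/(2j)}$, and likewise to the left of $t$. Split each interval at $t$ and apply this over dyadic ranges of lengths. We obtain

$$\mathbb P(\zeta_t>x)\le4(1+\log_2\bar n)e^{-x/8}\le10Le^{-x/8}.$$

Consequently,

$$\mathbb E(\zeta_t-x)_+\le80Le^{-x/8},\qquad \mathbb E\zeta_t\le C\log L,\qquad\mathbb E\,\omega((0,T])\le2\varepsilon SL.\tag{3}$$

### A.2 Proof of Theorem 4.1

We state six lemmas and then combine them.

**Lemma A.1 (Intervals through fixed points).** *Let $U$ be an interval with $|U|\le\bar n$. Let $\Omega_U$ be the event that $Z(I)^2\le10L|I|$ for all intervals $I\subseteq U$. Then $\mathbb P(\Omega_U^c)\le n^{-2}$.*

*Fix $m\ge1$, $0\le y\le2mL$, and points $p_0,\dots,p_m$, not necessarily distinct. Consider the event that $\Omega_U$ holds and that some disjoint intervals $I_i\subseteq U$, with $I_i$ touching $p_i$, satisfy*

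$$\sum_{i=0}^m Z(I_i)^2/|I_i|>y+\varepsilon mL .$$

*This event has probability at most $e^{-y/2}n^{-\varepsilon m/3}$.*

Let $G^0_m$ denote $G_m$ computed from $Z$ instead of $X$. The two agree on intervals with no change inside.

**Lemma A.2 (False rejections).**

*(a) Fix a block boundary $r$. With probability at least $1-\rho$, we have $G_m^0((r,u])\le\gamma_m$ for all $m\ge1$ and each of the next $N$ block ends $u$.*

*(b) Fix $I$ with $|I|\le\bar n$. Then*

$$\mathbb P\big(G^0_1(I)>\gamma_1\big)\le\rho H/n,\qquad \mathbb P\big(\exists m\ge2:G^0_m(I)>\gamma_m\big)\le\rho|I|/n.$$

The next three lemmas hold for every realization of the noise.

**Lemma A.3 (Missed changes).** *Suppose that $|I|\le\bar n$ and that $I$ has $m$ changes inside. If $m=0$ or $G_m(I)\le\gamma_m$, then $V(I)\le b(m)+4\omega(I)$.*

For an epoch $Q$ starting at $r$, let $Q'$ be the union of its blocks on which DTC outputs the running mean. Denote these blocks by $B_j$ and their ends by $u_j$. Put $W_Q=\sum_j|B_j|\bar Z_{(r,u_j]}^2$.

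**Lemma A.4 (Averaged blocks).** *There are integers $m_1,m_2\ge0$, whose sum is the number of changes inside $Q'$, such that*

$$\|\hat\mu-\mu\|_{Q'}^2\le b(m_1)+b(m_2)+W_Q+C\omega(Q').$$

For a refitted block $B$, let $m_I$ be the number of changes inside the leaf $I$. Put $\Xi_B=\sum_t(\zeta_t-\sqrt L)_+$, summed over the anchors of $B$ and the changes inside $B$.

**Lemma A.5 (Refitted blocks).**

$$\|\hat\mu-\mu\|_B^2\le\sum_{\text{leaves }I}b(m_I)+C\big(\omega(B)+\varepsilon L+\Xi_B/\varepsilon\big).$$

**Lemma A.6 (Epochs and anchors).** *Let $K$ be the number of epochs, and let $K_0$ be the number with no change inside. Then*

$$\mathbb EK\le2(S+1),\qquad\mathbb EK_0\le1+2\varepsilon(S+1),\qquad\mathbb E\sum_{B\text{ refitted}}\Xi_B\le S+1,$$

*and $\mathbb E\sum_QW_Q\le(\ell+\varepsilon L)\,\mathbb EK$.*

**Combining the lemmas.** Let $q_Q$ be the number of changes inside the epoch $Q$. Lemmas A.4–A.6 and (3) give

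$$\mathbb E\sum_{t=1}^T(\hat\mu_t-\mu_t)^2\le\mathbb E\sum_Q\Big[\ell+\sum_ib(m_{Q,i})\Big]+C\varepsilon(S+1)L,$$

for nonnegative integers $m_{Q,i}$ with $\sum_im_{Q,i}\le q_Q$.

For $m\ge1$, taking $p=\lfloor m/2\rfloor$ and $s=m-2p$ in the definition of $F$ shows that $b(m)+\ell\le F(m)$. Also $\ell\le F(1)$. By monotonicity and superadditivity, the bracket is at most $F(q_Q)$ when $q_Q\ge1$. It equals $\ell$ when $q_Q=0$.

The sum over epochs is therefore at most $F(S)+\ell K_0$. The bound on $\mathbb EK_0$ completes the proof. ∎

### A.3 Proofs of Lemmas

#### A.3.1 Proof of Lemma A.1

A union bound gives $\mathbb P(\Omega_U^c)\le2\bar n^2n^{-5}\le n^{-2}$.

Let $\delta=(\varepsilon/640)^2$. Let $\Lambda$ consist of $0$ and the numbers $\lceil(1+\delta)^j\rceil\le\bar n$ with $j\ge0$, so that $|\Lambda|\le C_\varepsilon L$. Shorten the part of $I_i$ on each side of $p_i$ to the largest possible length in $\Lambda$, and call the result $I_i'$. This interval is nonempty, and each of the two removed parts has length at most $\delta|I_i|$. On $\Omega_U$,

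$$\frac{|Z(I_i)|}{\sqrt{|I_i|}}\le\frac{|Z(I'_i)|}{\sqrt{|I'_i|}}+2\sqrt{10\delta L},\qquad\text{so}\qquad\frac{Z(I_i)^2}{|I_i|}\le\frac{Z(I'_i)^2}{|I'_i|}+\frac{\varepsilon L}8 .$$

The sum over the shortened intervals therefore exceeds $x=y+\frac34\varepsilon mL$, and $x\le3mL$.

There are at most $|\Lambda|^{2(m+1)}\le(C_\varepsilon L)^{4m}$ shortened families, and each consists of disjoint intervals. By (2) with $\lambda=\frac12(1-1/L)$, the sum for a given family exceeds $x$ with probability at most

$$L^{(m+1)/2}e^{-x/2+x/(2L)}\le(e^2L)^me^{-y/2}n^{-3\varepsilon m/8}.$$

A union bound proves the claim. ∎

#### A.3.2 Proof of Lemma A.2

Consider a partition with endpoints $t_0<t_1<\dots<t_{m+1}$. Its contribution to $G_m^0$ is at most $\sum_iZ(I_i)^2/|I_i|$. Let $p_i$ be the endpoint of $I_i$ with even index. These points are determined by $t_0$, by $\lfloor m/2\rfloor$ interior endpoints and, when $m$ is odd, by $t_{m+1}$. We apply Lemma A.1 with $y=b(m)$.

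(a) Here $t_0=r$, so there are at most $\bar n^{\lfloor m/2\rfloor}N^{\mathbf 1\{m\text{ odd}\}}$ choices of the points. This number times $e^{-b(m)/2}$ is at most $(4/\varepsilon)^m$. The failure probability is thus at most

$$n^{-2}+\sum_{m\ge1}(4n^{-\varepsilon/3}/\varepsilon)^m\le\rho.$$

(b) Both ends are fixed, so there are at most $|I|^{\lfloor m/2\rfloor}$ choices. This number times $e^{-b(m)/2}$ is at most $2H/n$ for $m=1$, and at most $(|I|/n)(2/\varepsilon)^m$ for $m\ge2$. Sum as before and use $n^{-2}\le\rho/(2n)$. ∎

#### A.3.3 Proof of Lemma A.3

The case $m=0$ is trivial. Otherwise let $P$ be the orthogonal projection onto the mean-zero vectors on $I$ that are constant between changes. Then $\|P\mu\|^2=V(I)$ and $\|PX\|^2\le\gamma_m\le3mL$.

Each of the $m+1$ pieces has a change as an endpoint, so $\|PZ\|^2\le2\sum_{\tau\text{ inside }I}\zeta_\tau$. Hence

$$V(I)\le(1+\varepsilon)\gamma_m+2(1+1/\varepsilon)\sum_\tau\zeta_\tau\le b(m)+4\omega(I).\qquad∎$$

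#### A.3.4 Proof of Lemma A.4

Assume that $Q'=(r,u]$ is nonempty and has $q$ changes inside.

**Step 1: Bounding $V(Q')$.** There was no local alarm at $u$. If $Q'$ has at most $A$ blocks, it was therefore not rejected, and Lemma A.3 applies to it.

Otherwise, for $0\le i\le k$, let $v_i$ be the left end of the last $(k^2+1)^i$ blocks of $Q'$. For some $i<k$, at most $\varepsilon q$ changes lie inside $(v_{i+1},v_i]$. Put $I_1=(r,v_i]$ and $I_2=(v_{i+1},u]$. The first was not rejected because the epoch continued past $v_i$. The second was not rejected because there was no local alarm at $u$.

We have $|Q'\setminus I_1|\le\varepsilon^2|I_1\cap I_2|$ and

$$|I_1\cap I_2|\,(\bar\mu_{I_1}-\bar\mu_{I_2})^2\le2V(I_1)+2V(I_2).$$

Since $V(Q')\le\|\mu-\bar\mu_{I_1}\|^2_{Q'}$, it follows that

$$\begin{aligned}V(Q')&\le V(I_1)+(1+\varepsilon)V(I_2)+(1+1/\varepsilon)\,|Q'\setminus I_1|\,(\bar\mu_{I_1}-\bar\mu_{I_2})^2\\&\le(1+5\varepsilon)\big(V(I_1)+V(I_2)\big).\end{aligned}$$

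Apply Lemma A.3 to $I_1$ and $I_2$. Removing the shared changes from the second count alters $b$ by at most $2\varepsilon qL$. In both cases we obtain

$$V(Q')\le b(m_1)+b(m_2)+C\omega(Q'),\qquad m_1+m_2=q.\tag{4}$$

**Step 2: The bias.** On $B_j$, the error is $\mu_t-\hat\mu_t=(\mu_t-\bar\mu_{(r,u_j]})-\bar Z_{(r,u_j]}$. With $u_0=r$,

$$V((r,u_j])\ge V((r,u_{j-1}])+\|\mu-\bar\mu_{(r,u_j]}\|_{B_j}^2 .$$

So the squared biases sum to at most $V(Q')$. The squared noise terms sum to $W_Q$.

**Step 3: The cross term.** Regard $\mu$ as a step function of real time. Let $a(x)$ be its average over $(r,r+x]$, and put $x_j=u_j-r$. The biases on $B_j$ sum to $x_{j-1}(a(x_j)-a(x_{j-1}))$. The inner product $\Gamma$ of the bias and the noise therefore satisfies

$$|\Gamma|\le\sum_j\int_{x_{j-1}}^{x_j}x_{j-1}\,|\bar Z_{(r,u_j]}|\,|a'(x)|\,dx .$$

Before the first change inside $Q'$ we have $a'=0$. Consider the stretch $x\in(y,y')$ from a change $\tau=r+y$ to the next change or to $u$. There $\mu-a(x)=c/x$ and $a'(x)=c/x^2$ for a constant $c$. If $x$ also lies in $(x_{j-1},x_j)$, then $(r,u_j]$ touches $\tau$, so $x_{j-1}|\bar Z_{(r,u_j]}|\le\sqrt{x\zeta_\tau}$. The stretch contributes at most

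$$2\sqrt{\zeta_\tau}\,|c|\,(y^{-1/2}-y'^{-1/2})\le2\sqrt{\zeta_\tau V_\tau},\qquad V_\tau=c^2(1/y-1/y').$$

The derivative of $V((r,r+x])$ in $x$ is $(\mu-a(x))^2$, so $\sum_\tau V_\tau=V(Q')$. Hence

$$2|\Gamma|\le2\varepsilon V(Q')+\frac2\varepsilon\sum_\tau\zeta_\tau.$$

Combine this with Step 2 and (4), using $\varepsilon b(m)\le2\varepsilon mL$. ∎

#### A.3.5 Proof of Lemma A.5

Let $B$ have $m$ changes inside. Define $f$ to equal $\bar\mu_I$ on each leaf with $m_I\ge2$, and to equal $\mu$ elsewhere. Each such leaf replaces at least two jumps by at most two, so $f$ has at most $m+1$ pieces. No leaf has two jumps of $f$ inside it, so $f$ is admissible. Since leaves were not split, Lemma A.3 gives

$$\|f-\mu\|_B^2\le\sum_Ib(m_I)+4\omega(B).$$

Let $g$ be any admissible function, with $p$ pieces. Cutting these pieces at the changes gives at most $p+m$ intervals on which $g-\mu$ is constant. Each touches an anchor or a change, and no point is touched by more than two of them. Therefore

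$$\begin{aligned}2|\langle Z,g-\mu\rangle|&\le\varepsilon\|g-\mu\|_B^2+\big((p+m)\sqrt L+2\Xi_B\big)/\varepsilon\\&\le\varepsilon\|g-\mu\|_B^2+\varepsilon L(p+m)+2\Xi_B/\varepsilon .\end{aligned}$$

If the refit $\hat\mu$ has $\hat p$ pieces, its optimality gives

$$\|\hat\mu-\mu\|_B^2+\varepsilon L\hat p\le\|f-\mu\|_B^2+\varepsilon L(m+1)+2\langle Z,\hat\mu-\mu\rangle-2\langle Z,f-\mu\rangle .$$

Bound both inner products as above. The terms in $\hat p$ cancel, leaving

$$(1-\varepsilon)\|\hat\mu-\mu\|_B^2\le(1+\varepsilon)\|f-\mu\|_B^2+\varepsilon L(4m+2)+4\Xi_B/\varepsilon .$$

This implies the lemma. ∎

#### A.3.6 Proof of Lemma A.6

**Step 1: Epochs.** Call a local alarm *false* if one of the rejected intervals has no change inside. By Lemma A.2(b), the expected number of false local alarms is at most

$$\lceil T/H\rceil\cdot2A^2\rho H/n\le4A^2\rho(S+1).$$

Whether an epoch starts at $r$ is determined by $X_1,\dots,X_r$, and so is independent of the later noise. By Lemma A.2(a), the expected number of change-free epochs ended by a rejection in Step 3 of the algorithm is at most $\rho\,\mathbb EK$. Apart from the last epoch, at most $T/(NH)\le\varepsilon(S+1)$ epochs reach $N$ blocks. Thus

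$$\mathbb EK_0\le1+(\varepsilon+4A^2\rho)(S+1)+\rho\,\mathbb EK .$$

Together with $K\le S+K_0$, this proves the bounds on $\mathbb EK$ and $\mathbb EK_0$.

By the same independence, given that $Q$ starts at $r$, the expectation of $W_Q$ is at most $\sum_{j\le N}1/j\le\ell+\varepsilon L$.

**Step 2: Anchors near changes.** Let $\mathcal D$ consist of the following points:

- the changes;
- the split points of intervals in the full bisection trees that have a change inside;
- the endpoints of each block for which the last $A$ blocks up to it (or all of them, if there are fewer) have a change inside their union.

This set is deterministic and has at most $C_\varepsilon SL$ points. Each point is used by at most two blocks. By (3), the expected contribution of $\mathcal D$ to $\sum_B\Xi_B$ is at most $C_\varepsilon SL^2e^{-\sqrt L/8}$.

**Step 3: Other anchors.** Every other anchor comes from a false local alarm or from splitting a change-free interval. The bisection trees have at most $2L$ levels. By Lemma A.2(b), the expected number of these anchors is at most $(8A^2+2L)\rho(S+1)$.

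Each contributes at most $16L+(\zeta_t-16L)_+$, and

$$\sum_{t=0}^T\mathbb E(\zeta_t-16L)_+\le80L(T+1)n^{-2}.$$

The contributions in Steps 2 and 3 are therefore $o(S+1)$. ∎

### A.4 Proof of Theorem 4.2

Since $\Pi_0\subseteq\Pi_1$, we may assume that $h\ge1$. Take standard Gaussian noise and $\varepsilon\le1/10$. We construct a prior whose Bayes regret is at least $\ell+F(S)-C\varepsilon(S+1)L$. Rescaling $\varepsilon$ then gives the theorem.

Steps 1–3 treat the case $\ell\ge\varepsilon L$, in which $h\le n^{1-\varepsilon}$.

**Step 1: The prior.** Let $(s,p)$ attain the maximum in $F(S)$. Take $1+s+p\le S+1$ consecutive *frames* of length $n'=\lfloor n\rfloor$: an initial frame, $s$ step frames and $p$ pulse frames. The mean stays constant after the last frame.

Put $w=h\lceil L^2\rceil$ and $\Delta=\sqrt{(2\ell-\varepsilon L)/w}$. A *perturbation* $\eta$ has density $\sqrt w\cos^2(\pi\sqrt w\,\eta/2)$ on $|\eta|\le w^{-1/2}$. The Fisher information of this density is $\pi^2w$.

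Outside pulses, the mean equals a nominal level $c\in\{0,\Delta\}$ plus a perturbation. On the initial frame it is constant, with $c=0$. For the other frames set

$$(d,\kappa)=\begin{cases}(w,\ 2\ell-\varepsilon L)&\text{in a step frame},\\(\lceil L^2\rceil,\ 2L-\varepsilon L)&\text{in a pulse frame}.\end{cases}$$

The frame begins with $J=\lfloor n'/(3d)\rfloor$ consecutive windows of length $d$. In both cases,

$$\varepsilon L\le\kappa\le2L,\qquad 2\log J\ge\kappa+\varepsilon L-C\log L.\tag{5}$$

Let $a$ be the mean on entering the frame, and let $c$ be its nominal level. With probability $\varepsilon$, nothing happens in the frame. Otherwise draw a uniform window $(\tau,\tau+d]$ and an independent perturbation $\eta$, and proceed as follows.

- In a step frame, the mean becomes $\Delta-c+\eta$ after round $\tau$.
- In a pulse frame, the mean is $a+\sqrt{\kappa/d}$ on the window and $c+\eta$ after it.

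There are at most $s+2p\le S$ changes. All means are $O(L^{-1/2})$, so the diameter constraint holds.

**Step 2: The detection cost.** Fix a step or pulse frame. Condition on the policy's randomness and on all parameters and observations of earlier frames. Let $\mathbb P_0$ be the law of the frame's observations when nothing happens. Let $\mathbb P_{i,\eta}$ be their law when window $i$ and perturbation $\eta$ are drawn.

Under $\mathbb P_{i,\eta}$, let $\kappa_1$ be the squared norm of $\mu-a$ on the window. Let $\kappa_2$ be its squared norm on the window together with the next $h$ rounds.

- In a step frame, $|\sqrt{\kappa_1}-\sqrt\kappa|\le2$ and $\kappa_2=(1+h/w)\kappa_1$.
- In a pulse frame, $\kappa_1=\kappa$ and $\kappa\le\kappa_2\le\kappa+4h/w$.

So $\kappa_1$ and $\kappa_2$ both equal $\kappa+O(\sqrt L)$.

Let $D_i$ be the event that $\sum(\hat\mu_t-a)^2>\varepsilon^2\kappa$ over window $i$. It depends only on observations up to $h$ rounds after that window, and these do not extend past the frame. Under $\mathbb P_{i,\eta}$, their log-likelihood ratio against $\mathbb P_0$ has law $\mathcal N(\kappa_2/2,\kappa_2)$. By (5) and Chebyshev's inequality, it exceeds $\log(\varepsilon^3J)$ with probability at most $\varepsilon$. Hence

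$$\mathbb P_{i,\eta}(D_i)\le\varepsilon^3J\,\mathbb P_0(D_i)+\varepsilon .$$

If nothing happens, each $D_i$ that occurs costs at least $\varepsilon^2\kappa$. If window $i$ is drawn and $D_i$ fails, the loss on that window is at least $(\sqrt{\kappa_1}-\varepsilon\sqrt\kappa)^2\ge(1-3\varepsilon)\kappa$. With $z=\varepsilon^3\sum_i\mathbb P_0(D_i)$, these losses have total expectation at least

$$\kappa z+(1-\varepsilon)(1-3\varepsilon)\kappa\,(1-\varepsilon-z)\ge(1-5\varepsilon)\kappa.\tag{6}$$

**Step 3: The estimation cost.** Condition further on a window being drawn and on its position $\tau$. Consider the rounds $t=\tau+x$ with $w<x\le n'/3$. They come after the window, so their losses were not counted in (6). The observations available for $\hat\mu_t$ do not extend past the frame. At most $x+h$ of them depend on $\eta$, and each of these is a known constant plus $\eta$ plus noise.

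We use the van Trees inequality (Gill and Levit, 1995). Suppose that $\eta$ has an absolutely continuous density that vanishes at the ends of its support and has Fisher information $\mathcal I$. Then any estimator based on $j$ independent $\mathcal N(\eta,1)$ observations has Bayes squared error at least $1/(j+\mathcal I)$.

The conditional expected loss on these rounds is therefore at least

$$\sum_{w<x\le n'/3}\frac1{x+h+\pi^2w}\ge\log\frac nw-C\ge\ell-\varepsilon L .$$

The same bound holds for the initial frame, with $\tau=0$.

A window is drawn with probability $1-\varepsilon$. Up to an error $C\varepsilon L$ each, the initial frame thus costs $\ell$, a step frame costs $3\ell$, and a pulse frame costs $2L+\ell$. Summing over frames gives the claim.

**Step 4: Long delays.** If $\ell<\varepsilon L$, then

$$\ell+F(S)\le2L\lfloor S/2\rfloor+3\varepsilon(S+1)L.$$

Use $\lfloor S/2\rfloor$ pulse frames, with all nominal levels and perturbations equal to zero. The frames are now independent, so in Step 2 we may condition on all observations outside the current frame. The laws $\mathbb P_0$ and $\mathbb P_{i,0}$ differ only on window $i$, so $\kappa_1=\kappa_2=\kappa$ whatever the delay. By (6), each frame costs at least $2L-C\varepsilon L$. ∎

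### A.5 Proof of Proposition 4.3

**Lower bound.** If $\ell<\varepsilon L$, then $(3S+1)\ell\le3\varepsilon(S+1)L$ and there is nothing to prove. Otherwise use Appendix A.4 with $s=S$ and $p=0$. Consecutive changes in that prior are at least $2n'/3\ge h$ rounds apart.

**Upper bound.** Modify DTC in three ways:

- set $b(m)=2\ell m$;
- in $G_m$, allow only partitions whose pieces each touch a block boundary, with $G_m=0$ if there is no such partition;
- omit the bisection when refitting.

Since changes are at least $H$ apart, the true partition of any union of consecutive blocks is allowed. Lemmas A.3 and A.4 therefore hold for these intervals with the same proofs. Each block has at most one change inside, so Lemma A.5 holds with $f=\mu$.

In the proof of Lemma A.2, take $p_0=t_0$, and take each other $p_i$ to be a block boundary touched by $I_i$. In part (a) there are at most $(N+1)^m$ choices, and $(N+1)^me^{-\ell m}\le(5/\varepsilon)^m$. For a union of at most $A$ blocks there are at most $(A+1)^m$ choices. Its false rejection probability is then at most

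$$n^{-2}+e^{-\ell}\sum_{m\ge1}\big((A+1)n^{-\varepsilon/3}\big)^m\le\rho H/n .$$

Without bisection, these are the only false-rejection bounds that Lemma A.6 needs.

Finally, $b(m)+\ell\le3\ell m$ for $m\ge1$. The argument of Appendix A.2, with $3\ell q$ in place of $F(q)$, gives regret at most $(3S+1)\ell+C\varepsilon(S+1)L$. ∎
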